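# THE PROXIMAL-GRADIENT METHOD WITHOUT COERCIVITY ON SYMMETRIC HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the intrinsic proximal-gradient method for minimizing $F=f+g$ on a symmetric Hadamard manifold, such as hyperbolic space or the positive definite matrices. Here $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex. Neither coercivity nor the existence of a minimizer is assumed. For any backtracking parameters, the values tend to $\inf F$, and the iterates converge if and only if $F$ has a minimizer. If the subgradients of $F$ are bounded away from zero and the step sizes are at most $10^{-5}/L$, the iterates converge to the point at infinity toward which $F$ decreases fastest, and we determine their asymptotic speed. This last conclusion can fail on a nonsymmetric Hadamard manifold for every constant step size, and on a symmetric one for large steps. Under the same step-size bound, gradient descent ($g=0$) obeys the Euclidean $O(1/k)$ estimate, with no dependence on curvature or dimension.

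**Keywords.** Boundary at infinity; Composite optimization; Hadamard manifolds; Proximal-gradient method; Symmetric spaces.

## 1. INTRODUCTION

Consider the problem
$$\inf_{x\in\mathscr M}F(x):=f(x)+g(x),\tag{1.1}$$
where $\mathscr M$ is a finite dimensional Hadamard manifold, $f$ is smooth and $g$ is convex. The intrinsic proximal-gradient method of Feng et al. [12] iterates
$$x_{k+1}=\operatorname{prox}_{\alpha_kg}\big(\exp_{x_k}(-\alpha_k\operatorname{grad}f(x_k))\big).\tag{1.2}$$

For convex problems in Euclidean space, the analysis of (1.2) needs no compactness. The values tend to the infimum, and the iterates converge whenever a minimizer exists [2, 3]. For small constant steps, Pazy's theorem on nonexpansive maps [20] gives their asymptotic velocity. Thus the method either solves the problem or shows how it fails to have a solution.

On manifolds, the theory is less complete. Bento and Santiago [4] combined (1.2) with a monotone backtracking rule. For $1$-coercive $F$ and continuously differentiable $f$, they proved that accumulation points are critical, and that the sequence converges if one of them is an isolated critical point. Bergmann et al. [5] obtained an $O(1/k)$ rate for convex problems with bounded sublevel sets. They also derived Riemannian versions of the Euclidean one-step inequality and explained why these do not directly yield convergence. For projected gradients, convergence of the whole sequence was obtained in [13] under strict convexity. Nonexpansiveness of the gradient step was studied in [15], in constant curvature and under additional conditions on the vector field.

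More is known when $g=0$; see [14, 19, 21]. In particular, Hirai and Sakabe [17] proved that, for a smooth convex function whose gradient stays away from zero, gradient descent converges to the steepest point at infinity. In scaling problems this point is the optimal certificate of instability. These problems are posed on symmetric spaces, and their objectives are convex with Lipschitz gradient but often have no minimizer [9].

The composite case has a difficulty of its own. The usual triangle comparison with a reference point $z$ costs an error of order $\alpha_k^2\|\operatorname{grad}f(x_k)\|^2d(x_k,z)$ at each step. Since $\operatorname{grad}f$ need not vanish at a solution, these errors need not be summable. When $z$ tends to infinity, they have the same order in $d(x_k,z)$ as the progress of the method.

We show that on a symmetric space the convexity of $f$ compensates for this error. The gradient inequality of a smooth convex function automatically holds with a curvature term (Proposition 3.1), and at large distances this term matches the error in the law of cosines (Lemma 2.3). Let $\mathscr M$ be symmetric, let $f$ be convex with $L$-Lipschitz gradient, and let $g$ be proper, lower semicontinuous and convex. We prove the following for the algorithm of [4].

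* For any parameters, $F(x_k)\to\inf F$. The iterates converge to a minimizer if there is one, and leave every bounded set otherwise (Theorem 4.1).
* If the infimal subgradient norm $m$ of $F$ is positive and $\alpha_{\max}\le10^{-5}/L$, the iterates follow the steepest geodesic ray at speed $m$, up to a sublinear error (Theorem 4.2).
* If $g=0$ and $\alpha_{\max}\le10^{-5}/L$, then $f(x_n)-f(z)\le d^2(x_0,z)/(2\sum_{k<n}\alpha_k)$ for every $z$ (Theorem 4.3). On symmetric spaces this removes the curvature factors in the bounds of [19, 21].

Unlike the theorem of [17], the second statement is false on general Hadamard manifolds, however small the constant step is (Example 4.1). It also needs some bound on the steps (Example 4.2). Compared with [4], we assume more about $f$ and $\mathscr M$, and we dispense with coercivity, isolated critical points and finiteness of $g$.

Section 2 collects the geometric tools. Section 3 states the method and proves its one-step inequalities. Section 4 contains the convergence theorems and the two examples, and Section 5 concludes.

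## 2. PRELIMINARIES

### 2.1. Notations

The facts in this subsection can be found in [1, 8]. We write $\log_x=\exp_x^{-1}$. On a Hadamard manifold,
$$\|\log_xy-\log_xz\|\le d(y,z).\tag{2.1}$$
A vector $s\in T_x\mathscr M$ belongs to $\partial h(x)$ if $h(x)$ is finite and $h(y)\ge h(x)+\langle s,\log_xy\rangle$ for all $y$. If $h$ is proper, lower semicontinuous and convex, then $h+\frac1{2\alpha}d^2(\cdot,x)$ has a unique minimizer $p=\operatorname{prox}_{\alpha h}(x)$, and
$$\alpha^{-1}\log_px\in\partial h(p).\tag{2.2}$$
A gradient is $L$-Lipschitz if its values at any $x$ and $y$, compared by parallel transport along the geodesic, differ by at most $Ld(x,y)$.

A unit speed ray $c$ defines a point at infinity $c(\infty)$ and a Busemann function $b(y)=\lim_{T\to\infty}[d(y,c(T))-T]$, which is convex and $1$-Lipschitz. Let $y'$ lie at distance $r$ from $y$ on the ray from $y$ to $c(\infty)$. Then $y'$ is the projection of $y$ onto the convex set $\{b\le b(y)-r\}$. Hence
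$$b(p)\le b(y)-r\quad\Longrightarrow\quad d^2(p,y')\le d^2(p,y)-r^2.\tag{2.3}$$

Except in Example 4.1, where (H1) is dropped, we assume the following.

**(H1)** $\mathscr M$ is a symmetric Hadamard manifold, that is, its curvature tensor is parallel. A Euclidean factor is allowed.

**(H2)** $f:\mathscr M\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$, and $g:\mathscr M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.

We put
$$D(z,x):=f(z)-f(x)-\langle\operatorname{grad}f(x),\log_xz\rangle,\qquad\text{so that}\quad 0\le D(z,x)\le\tfrac L2d^2(x,z).$$

### 2.2. The steepest point at infinity

Define
$$m:=\inf\{\|s\|:\ s\in\partial F(x),\ x\in\mathscr M\},$$
which is finite by (2.2). The next lemma is essentially known [10, 17, 18]. We include a proof that covers extended-valued $F$.

**Lemma 2.1.** *Let $x_0\in\operatorname{dom}F$.*

(i) *For every $m'>m$ there is $B$ such that $F(x_0)-F(y)\le B+m'd(x_0,y)$ for all $y$.*

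(ii) *If $m>0$, there is a unique unit speed ray $c$ from $x_0$ with $F(c(t))\le F(x_0)-mt$ for all $t\ge0$. Its endpoint $c(\infty)$ does not depend on $x_0$.*

*Proof.* Item (i) follows from the subgradient inequality for a subgradient of norm at most $m'$.

For (ii), let $z_\lambda=\operatorname{prox}_{\lambda F}(x_0)$ and $d_\lambda=d(x_0,z_\lambda)$. By (2.2), $d_\lambda\ge\lambda m$ and $F(x_0)-F(z_\lambda)\ge d_\lambda^2/\lambda\ge md_\lambda$. By convexity, the required inequality holds along the segment from $x_0$ to $z_\lambda$. As $\lambda\to\infty$, a subsequence of these segments converges to a ray, and lower semicontinuity preserves the inequality.

Let $c_1,c_2$ be two such rays, possibly with different origins, and let $p_t$ be the midpoint of $c_1(t)$ and $c_2(t)$. Then $F(p_t)\le O(1)-mt$, so (i) gives $\liminf d(x_0,p_t)/t\ge1$. On the other hand,
$$d^2(x_0,p_t)\le(t+O(1))^2-\tfrac14d^2(c_1(t),c_2(t)).$$
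Thus the convex function $d(c_1(t),c_2(t))$ is $o(t)$, hence nonincreasing. This proves both uniqueness claims. □

By (i), no ray has asymptotic slope below $-m$. We call $c$ the *steepest ray* from $x_0$, and $c(\infty)$ the *steepest point at infinity*.

### 2.3. Two estimates on symmetric spaces

We use the following standard structure [16]. For each $x$, the space $\mathfrak p=T_x\mathscr M$ is an orthogonal summand of a Lie algebra $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with an inner product extending the metric. For $u\in\mathfrak p$, the operator $\operatorname{ad}_u=[u,\cdot]$ is self-adjoint and maps each summand into the other. The curvature is given by $R(w,u)u=-\operatorname{ad}_u^2w$. Parallel transport along a geodesic is induced by isometries. We use it to identify the tangent spaces along the geodesic, together with this structure.

Set
$$S_u:=(\operatorname{ad}_u^2|_{\mathfrak p})^{1/2},\qquad N(u):=\|\operatorname{ad}_u\|_{\rm op}.$$
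Then $S_uu=0$, $\|S_u\|_{\rm op}\le N(u)$, and
$$\|S_uw\|=\|[u,w]\|=\|S_wu\|.\tag{2.4}$$
The function $N$ is a seminorm, and its kernel is contained in every $\ker S_u$. Let $v^\perp$ be the component of $v$ orthogonal to $\ker N$. By homogeneity there are constants $\kappa,\kappa'$, depending only on $\mathscr M$, such that
$$N(v)\le\kappa\|v\|,\qquad\|v^\perp\|\le\kappa'N(v).\tag{2.5}$$

Put $\eta(s)=\sinh(s)/s$ and $\zeta(s)=s\coth s$. The Jacobi equation has constant coefficients. Consequently, if $J$ is a vector field along a geodesic $\gamma$, then, up to parallel transport,
$$\frac{d}{dt}\exp_{\gamma(t)}J(t)=\cosh(S_J)\gamma'+\eta(S_J)J'.\tag{2.6}$$
In particular, for $u=\log_xz$,
$$d(\log_x)_z=\eta(S_u)^{-1},\qquad\operatorname{Hess}\tfrac12d^2(\cdot,z)\big|_x=-\nabla(\log_{(\cdot)}z)\big|_x=\zeta(S_u).\tag{2.7}$$

Let $\Pi_\lambda$ be the spectral projections of $\operatorname{ad}_u$ on $\mathfrak g$. By the Jacobi identity, the bracket of eigenvectors with eigenvalues $\lambda-\mu$ and $\mu$ lies in the eigenspace of $\lambda$. Hence, for $v\in\mathfrak p$ and any function $\varphi$,
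$$\Pi_\lambda\operatorname{ad}_{\varphi(S_u)v}\Pi_\mu=\varphi(|\lambda-\mu|)\,\Pi_\lambda\operatorname{ad}_v\Pi_\mu.\tag{2.8}$$

For hyperbolic space, the next lemma is due to Criscitiello and Boumal [11, Lemma 40]. The integral representations in the next two proofs follow a standard technique of matrix analysis [6].

**Lemma 2.2.** *For $v\in T_x\mathscr M$, the function $\ell(y)=\langle v,\log_xy\rangle$ satisfies $\|\operatorname{Hess}\ell\|_{\rm op}\le N(v)$ on all of $\mathscr M$.*

*Proof.* Let $x_t=\exp_x(tv)$, so that $\ell=-\frac d{dt}\big|_{t=0}\frac12d^2(x_t,\cdot)$. Fix $y$, and put $u_t=\log_yx_t$ and $u=u_0$. By (2.7), $u_0'=\eta(S_u)^{-1}v$, and $\operatorname{Hess}\ell(y)$ is the restriction to $\mathfrak p$ of $-\frac d{dt}\big|_{t=0}\zeta(\operatorname{ad}_{u_t})$. The Daleckii–Krein formula for the derivative of a matrix function [6], together with (2.8), gives
$$\frac d{dt}\Big|_{t=0}\zeta(\operatorname{ad}_{u_t})=\sum_{\lambda,\mu}\frac{\zeta(\lambda)-\zeta(\mu)}{\lambda-\mu}\Pi_\lambda\operatorname{ad}_{u_0'}\Pi_\mu=\sum_{\lambda,\mu}\frac{\zeta(\lambda)-\zeta(\mu)}{\sinh(\lambda-\mu)}\Pi_\lambda\operatorname{ad}_v\Pi_\mu,$$
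where the quotients are extended continuously to $\lambda=\mu$.

Integrating the identity $\tanh(r+\lambda)-\tanh r=\tanh\lambda\,(1-\tanh(r+\lambda)\tanh r)$ over $r\in\mathbb R$ yields
$$\zeta(\lambda)=\frac12\int_{\mathbb R}\big(1-\tanh(r+\lambda)\tanh r\big)\,dr.$$
Therefore
$$\frac{\zeta(\lambda)-\zeta(\mu)}{\sinh(\lambda-\mu)}=-\frac12\int_{\mathbb R}\frac{\tanh r}{\cosh(r+\lambda)\cosh(r+\mu)}\,dr.$$
For $\xi\in\mathfrak p$, put $\xi_r=\cosh(r+\operatorname{ad}_u)^{-1}\xi$. Then
$$\operatorname{Hess}\ell(y)(\xi,\xi)=\frac12\int_{\mathbb R}\tanh r\,\langle\operatorname{ad}_v\xi_r,\xi_r\rangle\,dr.$$
Since $\int_{\mathbb R}\|\xi_r\|^2dr=2\|\xi\|^2$, the lemma follows. □

**Lemma 2.3.** *Let $u,w\in T_x\mathscr M$ with $N(w)\le\frac12$, and put $\beta(s)=\min\{s^2,\frac32s\}$. Then*
$$d^2(\exp_xw,\exp_xu)\le\|u-w\|^2+\langle\beta(S_u)w,w\rangle.$$

*Proof.* Write $S=S_u$ and $\gamma(t)=\exp_x(tu)$. For $t\in[0,1]$, set
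$$w_t=e^{-tS}w,\qquad J=(1-t)w_t,\qquad Y=SJ.$$
Then $J'=-w_t-Y$ and $S_Jw_t=0$. By (2.4), $\|S_Ju\|=\|Y\|$.

The function $s\mapsto e^{-t|s|}$ is the Fourier transform of a probability measure. By (2.8), $\operatorname{ad}_{w_t}$ is therefore an average of the unitary conjugates $e^{ir\operatorname{ad}_u}\operatorname{ad}_we^{-ir\operatorname{ad}_u}$. Hence $N(J)\le N(w)\le\frac12$.

The curve $p(t)=\exp_{\gamma(t)}J(t)$ joins $\exp_xw$ to $\exp_xu$. By (2.6),
$$\begin{aligned}\|p'\|^2-\|u+J'\|^2&=\|\sinh(S_J)u\|^2-2\langle(\eta(2S_J)-I)u,Y\rangle+\langle(\eta(S_J)^2-I)Y,Y\rangle\\&\le\big[\eta(\tfrac12)^2+4(\eta(1)-1)+\eta(\tfrac12)^2-1\big]\|Y\|^2\le2\|Y\|^2.\end{aligned}$$
Moreover, $\|J'\|^2=-\frac d{dt}\big[(1-t)\|w_t\|^2\big]+\|Y\|^2$, so
$$\int_0^1\|u+J'\|^2dt=\|u-w\|^2+\int_0^1\|Y\|^2dt.$$
The squared distance is at most $\int_0^1\|p'\|^2dt\le\|u-w\|^2+3\int_0^1\|Y\|^2dt$. Finally, for each eigenvalue $s$ of $S$,
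$$3\int_0^1(1-t)^2s^2e^{-2ts}dt\le\beta(s).\qquad\square$$

## 3. THE METHOD AND ITS ONE-STEP INEQUALITIES

For $x\in\mathscr M$ and $\alpha>0$, we write
$$\hat x=\exp_x(-\alpha\operatorname{grad}f(x)),\qquad x^+=T_\alpha(x):=\operatorname{prox}_{\alpha g}(\hat x).$$
The following is the algorithm of [4].

**Algorithm 1.**

*Step 0.* Choose $x_0\in\operatorname{dom}g$, $0<\alpha_{\min}\le\alpha_{\max}<\infty$ and $\tau,\sigma\in(0,1)$. Set $k=0$.

*Step 1.* Choose $\alpha_k^0\in[\alpha_{\min},\alpha_{\max}]$.

*Step 2.* Let $\alpha_k$ be the first of the numbers $\alpha=\tau^i\alpha_k^0$, $i=0,1,\dots$, for which
$$F(T_\alpha(x_k))+\frac\sigma{2\alpha}d^2(x_k,T_\alpha(x_k))\le F(x_k).\tag{3.1}$$

*Step 3.* Set $x_{k+1}=T_{\alpha_k}(x_k)$, increase $k$ by one and return to Step 1.

If $T_\alpha(x_k)=x_k$, then $x_k$ is a minimizer by (2.2). In that case we let the sequence remain constant instead of stopping.

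### 3.1. A curvature term in the gradient inequality

Smooth convex functions on hyperbolic space are known to be more rigid than Euclidean ones [11, Propositions 13 and 55]. We need a quantitative form of this rigidity that is uniform over all symmetric spaces.

**Lemma 3.1.** *For all $x\in\mathscr M$, $N(\operatorname{grad}f(x))\le L$. In particular, $\|\operatorname{grad}f(x)^\perp\|\le\Gamma:=\kappa'L$.*

*Proof.* Suppose first that $\mathscr M$ is the hyperbolic plane of curvature $-1$. Let $\gamma$ be a unit speed geodesic and $\phi=f\circ\gamma$. Fix $R,\rho>0$. Let $p_\pm$ be the two points at distance $\rho$ from $\gamma(t+R)$ on the perpendicular to $\gamma$. Their distance $a$ to $\gamma(t)$ satisfies $\cosh a=\cosh R\cosh\rho$. The mean of the two vectors $\log_{\gamma(t)}p_\pm$ is $(R+q)\gamma'(t)$, where
$$q=a\,\frac{\tanh R}{\tanh a}-R>0.$$
Convexity at $\gamma(t)$ and smoothness at $\gamma(t+R)$ give
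$$\phi(t)+(R+q)\phi'(t)\le\tfrac12\big(f(p_+)+f(p_-)\big)\le\phi(t+R)+\tfrac L2\rho^2.$$
Hence
$$q\phi'(t)\le R\big(\phi'(t+R)-\phi'(t)\big)+\tfrac L2\rho^2\le LR^2+\tfrac L2\rho^2.$$
So $\phi'$ increases to a finite limit $\phi'(\infty)$, and the first inequality gives $q\phi'(\infty)\le\frac L2\rho^2$. As $R\to\infty$, we have $q\to\log\cosh\rho$. Letting then $\rho\to0$, we get $\phi'(0)\le\phi'(\infty)\le L$. Thus $\|\operatorname{grad}f\|\le L$. By scaling, the bound is $L/K$ in curvature $-K^2$.

In general, let $v=\operatorname{grad}f(x)$ with $N(v)>0$, and choose a maximal abelian subspace of $\mathfrak p$ containing $v$. The nonzero eigenvalues of $\operatorname{ad}_v$ are values of restricted roots, which occur in opposite pairs. So $N(v)=\langle H,v\rangle$ for the vector $H$ dual to some root. The $\mathfrak{sl}_2$ subalgebra associated with a root vector gives a totally geodesic hyperbolic plane through $x$, tangent to $H$, of curvature $-\|H\|^2$ [16]. The first part, applied to the restriction of $f$ to this plane, gives $\langle v,H\rangle/\|H\|\le L/\|H\|$. □

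By Lemmas 2.2 and 3.1, the nonnegative function $D(\cdot,x)$ has a $2L$-Lipschitz gradient. Taking a gradient step of size $1/(2L)$ for this function and using (2.7), we obtain
$$\big\|\operatorname{grad}f(y)-\eta(S_{\log_xy})^{-1}\operatorname{grad}f(x)\big\|^2\le4L\,D(y,x).\tag{3.2}$$
The vector on the left is the gradient of $D(\cdot,x)$ at $y$. It follows that, for all $y'$,
$$D(y',x)\le D(y,x)+2\sqrt{LD(y,x)}\,d(y,y')+Ld^2(y,y')\le2D(y,x)+2Ld^2(y,y').\tag{3.3}$$

**Proposition 3.1.** *Put $\chi(s)=\min\{(s/4)^4,s/4\}$. For all $x,z\in\mathscr M$, with $u=\log_xz$ and $v=\operatorname{grad}f(x)$,*
$$f(z)\ge f(x)+\langle v,u\rangle+\frac1{750L}\langle\chi(S_u)v,v\rangle.$$

*Proof.* Let $\gamma(t)=\exp_x(tu)$, $\phi=f\circ\gamma$, $S=S_u$ and $V_j=\operatorname{grad}f(\gamma(2^{-j}))$. For $j\ge2$, set
$$\mu_j=\phi'(2^{1-j})-\phi'(2^{-j}),\qquad e_j=(8L\,2^{-j}\mu_j)^{1/2},\qquad A_j=\eta(2^{-j}S)^{-1}.$$
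We have $0\preceq A_j\preceq I$ and, by convexity of $\phi$,
$$\sum_{j\ge2}\mu_j=\phi'(\tfrac12)-\phi'(0)\le2D(z,x).$$

Apply (3.2) in both orders to the points $\gamma(2^{-j})$ and $\gamma(2^{1-j})$. The two values of $D$ add up to $2^{-j}\mu_j$. Hence the vectors
$$a=V_{j-1}-A_jV_j,\qquad a'=V_j-A_jV_{j-1}$$
satisfy $\|a\|+\|a'\|\le e_j$. Since $a-a'=(I+A_j)(V_{j-1}-V_j)$ and $a'+A_ja=(I-A_j^2)V_j$, we get
$$\|V_{j-1}-V_j\|\le e_j,\qquad\|(I-A_j^2)V_j\|\le e_j.$$
As $V_j\to v$, this gives $\|(I-A_j^2)v\|\le\sum_{i\ge j}e_i$, that is,
$$2^{j/2}\|(I-A_j^2)v\|\le\sum_{i\ge j}2^{-(i-j)/2}(8L\mu_i)^{1/2}.$$
Young's convolution inequality now yields
$$\sum_{j\ge2}2^j\|(I-A_j^2)v\|^2\le\frac{16L\,D(z,x)}{(1-2^{-1/2})^2}\le187L\,D(z,x).$$

It remains to show that $\sum_{j\ge2}2^j\big(1-\eta(2^{-j}s)^{-2}\big)^2\ge\chi(s)/4$ for $s\ge0$. We use $1-\eta(t)^{-2}\ge t^2/(3+t^2)$. If $s\le4$, the term $j=2$ is at least $(s/4)^4/4$. If $s>4$, choose $j\ge2$ with $t=2^{-j}s\in[1,2)$. The corresponding term is at least $st^3/(3+t^2)^2\ge s/16$. □

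### 3.2. Basic properties of the method

In this subsection we fix $x\in\mathscr M$, $z\in\operatorname{dom}g$ and $\alpha>0$. We write $v=\operatorname{grad}f(x)$, $u=\log_xz$, $\delta=d(x,x^+)$ and
$$E(y):=d^2(\hat x,z)-\|\log_y\hat x-\log_yz\|^2.$$
By (2.1), $E\ge0$.

**Lemma 3.2.** *We have*
$$2\alpha\big(F(x^+)-F(z)\big)\le d^2(x,z)-d^2(x^+,z)-\delta^2+2\alpha D(x^+,x)+E(x)-E(x^+)-2\alpha D(z,x).\tag{3.4}$$
*In particular,*
$$F(x)-F(x^+)\ge\delta^2/\alpha-D(x^+,x).\tag{3.5}$$
*Algorithm 1 is well defined, and $\alpha_k\ge\underline\alpha:=\min\{\alpha_{\min},\tau/L\}$.*

*Proof.* The definition of $D$, (2.2) and (2.1) give
$$\begin{aligned}2\alpha\big(f(x)-f(z)\big)&=2\langle\log_x\hat x,\log_xz\rangle-2\alpha D(z,x),\\2\alpha\big(g(x^+)-g(z)\big)&\le-2\langle\log_{x^+}\hat x,\log_{x^+}z\rangle,\\2\alpha\big(f(x^+)-f(x)\big)&\le d^2(x^+,\hat x)-d^2(x,\hat x)-\delta^2+2\alpha D(x^+,x).\end{aligned}$$
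Add these relations and use, for $y=x$ and $y=x^+$, the identity
$$2\langle\log_y\hat x,\log_yz\rangle=d^2(y,\hat x)+d^2(y,z)-d^2(\hat x,z)+E(y).$$
This proves (3.4). If $x\in\operatorname{dom}g$, the choice $z=x$ makes $E(x)=0$ and gives (3.5). Otherwise (3.5) is trivial. By (3.5), the test (3.1) holds whenever $\alpha\le1/L$. □

The next two propositions control the last three terms of (3.4). The first allows any step size and is useful when the displacements $\delta$ are small.

**Proposition 3.2.** *There is a constant $C$, depending only on $\mathscr M$, $L$ and $\alpha_{\max}$, such that, if $\alpha\le\alpha_{\max}$ and $\delta\le1$, then*
$$2\alpha\big(F(x^+)-F(z)\big)\le d^2(x,z)-d^2(x^+,z)+C\,d(x,z)\,\delta^2+C\delta^{4/3}.\tag{3.6}$$

*Proof.* Put $U=\log_yz$ and $W=\log_y\hat x$. By (2.7),
$$\operatorname{grad}E(y)=-2(\zeta(S_W)-I)U-2(\zeta(S_U)-I)W.$$
Since $0\le\zeta(s)-1\le s$ for $s\ge0$, (2.4) gives $\|\operatorname{grad}E(y)\|\le4\|[U,W]\|$.

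Let $y$ move from $x$ to $x^+$ along the geodesic at unit speed. By (2.7), $\|U'\|\le1+N(U)$ and $\|W'\|\le1+N(W)$. By (2.5), Gronwall's inequality and Lemma 3.1,
$$1+N(U)\le e^\kappa(1+N(u)),\qquad1+N(W)\le e^\kappa(1+\alpha L).$$
Hence $\|[U,W]'\|\le N(W)\|U'\|+N(U)\|W'\|\le C(1+N(u))$. At $y=x$ we have $\|[U,W]\|=\alpha\|S_uv\|$. Therefore
$$E(x)-E(x^+)\le4\alpha\delta\|S_uv\|+C(1+N(u))\delta^2.$$

Write $v=v_1+v_2$ according to the spectral subspaces of $S_u$ for $[0,4]$ and $(4,\infty)$. Lemma 3.1 and Proposition 3.1 give
$$\|S_uv_1\|^2=\langle S_u^2v_1,v^\perp\rangle\le\Gamma\|S_u^2v_1\|\le C\,D(z,x)^{1/2},$$
$$\|S_uv_2\|^2\le N(u)\langle S_uv_2,v_2\rangle\le C\,N(u)D(z,x).$$
By Young's inequality with exponents $(4,\frac43)$ and $(2,2)$,
$$4\alpha\delta\|S_uv\|\le2\alpha D(z,x)+C\delta^{4/3}+CN(u)\delta^2.$$
Insert these bounds in (3.4), and use $N(u)\le\kappa d(x,z)$, $2D(x^+,x)\le L\delta^2$ and $\delta^2\le\delta^{4/3}$. □

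The second proposition requires small steps. Its error term does not depend on $z$, so we may later send $z$ to infinity.

**Proposition 3.3.** *If $\alpha L\le10^{-5}$, then*
$$2\alpha\big(F(x^+)-F(z)\big)+\alpha D(z,x)\le d^2(x,z)-d^2(x^+,z)-\tfrac12\delta^2+\tfrac12\alpha^2\|v^\perp\|^2.\tag{3.7}$$

*Proof.* By Lemma 3.1, $N(\alpha v)\le\frac12$. Lemma 2.3 then gives $E(x)\le\alpha^2\langle\beta(S_u)v^\perp,v^\perp\rangle$.

We have $\beta(s)\le\frac12+128\chi(s)$. For $s\le4$ this follows from $s^2\le\frac12+\frac12s^4$, and for $s\ge4$ it is immediate. By Proposition 3.1,
$$E(x)\le\tfrac12\alpha^2\|v^\perp\|^2+96000\,\alpha^2L\,D(z,x)\le\tfrac12\alpha^2\|v^\perp\|^2+\alpha D(z,x).$$
Now use (3.4), together with $E(x^+)\ge0$ and $2\alpha D(x^+,x)\le\frac12\delta^2$. □

## 4. CONVERGENCE ANALYSIS

Let $\{x_k\}$ be generated by Algorithm 1, and put
$$\delta_k=d(x_k,x_{k+1}),\qquad t_n=\sum_{k<n}\alpha_k.$$
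By Lemma 3.2, $t_n\to\infty$. We first treat arbitrary parameters, then identify the direction of escape, and finally give the two examples.

**Theorem 4.1.** *Assume* (H1) *and* (H2). *For any parameters of Algorithm 1, the following hold.*

(i) $F(x_k)\to\inf F\in[-\infty,\infty)$.

(ii) *If $F$ has a minimizer, then $\{x_k\}$ converges to a minimizer, and $F(x_k)-\min F=o(1/k)$.*

(iii) *If $F$ has no minimizer, then $d(x_0,x_k)\to\infty$.*

*Proof.* (i) The values $F(x_k)$ decrease to a limit $F_\infty$, which we may assume finite. By (3.1),
$$\sum_{k\ge n}\delta_k^2\le\frac{2\alpha_{\max}}\sigma\big(F(x_n)-F_\infty\big).\tag{4.1}$$
After discarding finitely many iterates, we have $\delta_k\le1$ for all $k$. For $z\in\operatorname{dom}F$ and $\rho_k=d(x_k,z)$, Proposition 3.2 reads
$$\rho_{k+1}^2+2\alpha_k\big(F(x_{k+1})-F(z)\big)\le\rho_k^2+C\rho_k\delta_k^2+C\delta_k^{4/3}.\tag{4.2}$$

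Suppose that $F(z)\le F_\infty-\varepsilon$ with $\varepsilon>0$. For large $k$,
$$\rho_{k+1}^2\le\rho_k^2+C\rho_k\delta_k^2-\underline\alpha\varepsilon.$$
In particular $\rho_{k+1}\le\rho_k+C\delta_k^2/2$, so $\{\rho_k\}$ is bounded by (4.1). Then $\rho_{k+1}^2\le\rho_k^2-\underline\alpha\varepsilon/2$ for all large $k$, which is impossible. Thus $F_\infty=\inf F$.

(ii) Let $z$ be a minimizer, and put
$$r_k=F(x_k)-F(z),\qquad R_n=\max_{k\le n}\rho_k,\qquad A_n=1+\sum_{k<n}\delta_k^{4/3}.$$
Below, $C$ denotes constants independent of $n$. Summing (4.2) and using (4.1), we obtain
$$\rho_j^2+2\underline\alpha\sum_{k=1}^jr_k\le C(R_n+A_n)\qquad\text{for all }j\le n.$$
Since $A_n\ge1$ and $\{r_k\}$ is nonincreasing, it follows that
$$R_n^2\le CA_n,\qquad nr_n\le\sum_{k=1}^nr_k\le CA_n.\tag{4.3}$$
Hölder's inequality, (4.1) and (4.3) give
$$A_{2n}-A_n\le n^{1/3}\Big(\sum_{k\ge n}\delta_k^2\Big)^{2/3}\le Cn^{1/3}r_n^{2/3}\le Cn^{-1/3}A_n.$$
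The product $\prod_{j\ge0}(1+C2^{-j/3})$ converges, so $\{A_n\}$ is bounded.

By (4.3), $\{x_k\}$ is bounded and $\sum r_k<\infty$. By monotonicity, $kr_k\to0$. The last two terms of (4.2) are now summable, so $d(x_k,z)$ converges for every minimizer $z$. An accumulation point of $\{x_k\}$ is a minimizer, by (i) and lower semicontinuity. Taking it as $z$ proves convergence.

(iii) A bounded subsequence would have an accumulation point, and this point would be a minimizer. □

**Theorem 4.2.** *Assume* (H1), (H2) *and $\alpha_{\max}L\le10^{-5}$. Then $d(x_0,x_n)/t_n\to m$. If $m>0$ and $c$ is the steepest ray from $x_0$, then the following also hold.*

(i) $d(x_n,c(mt_n))=o(t_n)$. *Consequently,*
$$\frac1{t_n}\log_{x_0}x_n\to m\,c'(0),$$
*and $\{x_n\}$ converges in the cone topology to the steepest point at infinity.*

(ii) $F(x_n)/t_n\to-m^2$.

(iii) $\delta_k/\alpha_k\ge m$ *for every $k$, and $t_n^{-1}\sum_{k<n}\alpha_k(\delta_k/\alpha_k)^2\to m^2$. In particular, $\min_{k<n}\delta_k/\alpha_k\to m$.*

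*Proof.* Put $\rho_k=d(x_0,x_k)$ and fix $m'>m$. We apply (3.7) with $z=x_0$ and use Lemmas 2.1(i) and 3.1. This gives a constant $B'>0$ such that
$$(\rho_{k+1}-\alpha_km')^2\le\rho_k^2+B'\alpha_k.$$
By induction, $\rho_n\le m't_n+\sqrt{B't_n}$. As $m'>m$ is arbitrary,
$$\limsup_{n\to\infty}\rho_n/t_n\le m.\tag{4.4}$$
This settles the case $m=0$.

Let $m>0$, and let $b$ be the Busemann function of $c$. Let $x_k'$ be the point at distance $\alpha_km$ from $x_k$ on the ray from $x_k$ to $c(\infty)$, and put $\omega_k=D(x_k',x_k)\ge0$. The function $D(\cdot,x_k)$ vanishes at $x_k$ and is convex along geodesics issuing from $x_k$. The segments from $x_k$ to $c(T)$ converge to the ray through $x_k'$. Hence
$$\liminf_{T\to\infty}\frac{D(c(T),x_k)}T\ge\frac{\omega_k}{\alpha_km}.$$
Take $z=c(T)$ in (3.7), use $F(c(T))\le F(x_0)-mT$, divide by $2T$ and let $T\to\infty$. The result is
$$b(x_k)-b(x_{k+1})\ge\alpha_km+\frac{\omega_k}{2m}.\tag{4.5}$$
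Since $b(x_0)=0$ and $b$ is $1$-Lipschitz,
$$\rho_n\ge-b(x_n)\ge mt_n+\frac1{2m}\sum_{k<n}\omega_k.$$
Together with (4.4), this proves
$$\rho_n/t_n\to m,\qquad\sum_{k<n}\omega_k=o(t_n).\tag{4.6}$$

Apply (2.3) with $y=x_0$, $r=mt_n$ and $p=x_n$. We get
$$d^2(x_n,c(mt_n))\le\rho_n^2-m^2t_n^2=o(t_n^2).$$
In view of (2.1), this proves (i).

Next, (4.5) and (2.3), with $y=x_k$ and $r=\alpha_km$, give
$$\varepsilon_k:=\delta_k^2-\alpha_k^2m^2\ge d^2(x_{k+1},x_k')\ge0.$$
By (3.3), $D(x_{k+1},x_k)\le2\omega_k+2L\varepsilon_k$. Since $2L\le1/(2\alpha_k)$, inequality (3.5) yields
$$F(x_k)-F(x_{k+1})\ge\alpha_km^2+\frac{\varepsilon_k}{2\alpha_k}-2\omega_k.$$
We sum this inequality and use (4.6) and Lemma 2.1(i):
$$m^2t_n+\sum_{k<n}\frac{\varepsilon_k}{2\alpha_k}-o(t_n)\le F(x_0)-F(x_n)\le m^2t_n+o(t_n).$$
This proves (ii). It also gives $\sum_{k<n}\varepsilon_k/\alpha_k=o(t_n)$, which together with $\varepsilon_k\ge0$ proves (iii). □

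**Theorem 4.3.** *Assume* (H1), (H2), *$g=0$ and $\alpha_{\max}L\le10^{-5}$. For every $z\in\mathscr M$, $k\ge0$ and $n\ge1$,*
$$2\alpha_k\big(f(x_{k+1})-f(z)\big)\le d^2(x_k,z)-d^2(x_{k+1},z),\qquad f(x_n)-f(z)\le\frac{d^2(x_0,z)}{2t_n}.$$
*In particular, the distance from $x_k$ to any minimizer is nonincreasing.*

*Proof.* Here $\delta_k=\alpha_k\|\operatorname{grad}f(x_k)\|$, so the last two terms of (3.7) have a nonpositive sum. This gives the first inequality. The second follows by summation, since $\{f(x_k)\}$ is nonincreasing. □

The first example shows that Theorem 4.2(i) fails without (H1), for every constant step size.

**Example 4.1.** On $\mathbb R^2$, let $q(y)=5y_1^2+8y_1y_2+5y_2^2$. Choose a smooth convex function $A$ that equals $1$ on $[0,3]$, exceeds $1$ on $(3,\infty)$ and is affine on $[4,\infty)$. Then $a=A(\sqrt q)$ is smooth, positive and convex. By [7], the space $\mathbb R^4$ with coordinates $(y,s,r)$ and metric
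$$|dy|^2+a(y)^2ds^2+dr^2$$
is a Hadamard manifold. Its curvature is bounded, because $\nabla^2a/a$ is bounded.

Let $f=\frac12(y_1^2+4y_2^2)$. With $\nabla$ denoting the Euclidean gradient in $y$,
$$\operatorname{Hess}f=dy_1^2+4dy_2^2+\frac{\langle\nabla a,\nabla f\rangle}a\,a^2ds^2.$$
The quotient is nonnegative, because $\langle\nabla q,\nabla f\rangle=10(y_1+2y_2)^2$. It is bounded, because $\nabla a$ is bounded and $a$ grows linearly. So $f$ is convex with Lipschitz gradient.

At $y^*=(2,-1)$ we have $q=9$, $a=1$ and $\nabla a=0$. Hence $\Sigma=\{y=y^*\}$ is a totally geodesic Euclidean plane. Put $g=-s-r$ on $\Sigma$ and $g=+\infty$ elsewhere. Then (H2) holds, $m=\sqrt2$, and the steepest rays have direction $(1,1)$ in $\Sigma$.

Fix any $\alpha>0$ and $x=(y^*,s,r)$. The gradient step is $\hat x=(y^*-\alpha(2,-4),s,r)$. There $q=9+36\alpha^2$, so $a>1$. Let $\gamma:[0,1]\to\mathscr M$ be the geodesic from $x^+$ to $\hat x$. By (2.2), its initial velocity has $s'=r'=-\alpha$. The quantities $a^2s'$ and $r'$ are constant along $\gamma$. Therefore
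$$x^+=(y^*,\,s+\theta\alpha,\,r+\alpha),\qquad\theta=\int_0^1a(\gamma(t))^{-2}dt\in(0,1).$$
By translation invariance, $\theta$ depends only on $\alpha$. The test (3.1) holds, since $F$ decreases by $\alpha(1+\theta)$ and $\delta^2=\alpha^2(1+\theta^2)$. Thus, with $\alpha_k^0=\alpha$, the iterates move along a ray of direction $(\theta,1)$, which does not end at the steepest point at infinity.

The second example shows that, even under (H1), the test (3.1) cannot replace a bound on $\alpha_{\max}L$ in Theorem 4.2(i).

**Example 4.2.** Write the metric of $\mathbb H^2\times\mathbb R$ as $d\rho^2+\cosh^2\!\rho\,ds^2+dr^2$, with $\rho\in\mathbb R$. The functions $b_\pm=\log\cosh\rho\pm s$ are Busemann functions of $\mathbb H^2$, with Hessians between $0$ and $I$. Take $g=0$ and
$$f=\tfrac32b_-+\tfrac12b_+-2r=2\log\cosh\rho-s-2r.$$
Then (H2) holds with $L=2$, and $\|\operatorname{grad}f\|^2=5+3\tanh^2\rho$. So $m=\sqrt5$, and the steepest rays in the flat $\{\rho=0\}$ have direction $(1,2)$.

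Start at a point with $\rho=\rho_0>0$. Along the geodesic with initial velocity $-\operatorname{grad}f$,
$$r'=2,\qquad s'=\cosh^{-2}\rho,\qquad(\rho')^2=3\tanh^2\rho_0+\tanh^2\rho,\qquad\rho'<0.$$
It reaches $\rho=-\rho_0$ at some time $\alpha$. By then $s$ has increased by $\theta\alpha$, with $\theta\in(0,1)$. The test (3.1) holds, since $f$ decreases by $(4+\theta)\alpha$ and $\delta^2\le8\alpha^2$. With $\alpha_k^0=\alpha$, this step repeats up to the reflection $\rho\mapsto-\rho$. The iterates therefore stay at bounded distance from a ray of direction $(\theta,2)$, and again miss the steepest point at infinity.

## 5. CONCLUSION

For convex composite problems with Lipschitz gradient on a symmetric Hadamard manifold, the intrinsic proximal-gradient method needs no coercivity. Its values tend to the infimum, and its iterates converge whenever a minimizer exists. When the subgradients are bounded away from zero and the steps are at most $10^{-5}/L$, it finds the steepest point at infinity. The reason is that curvature strengthens the gradient inequality by enough to offset its effect on the law of cosines. Example 4.1 shows that this balance can break down on other Hadamard manifolds.

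We made no attempt to optimize the constant $10^{-5}$. Its best value is left open, as is the extension of Theorem 4.1 to the merely continuous gradients considered in [4]. When $m=0$ and no minimizer exists, we prove that the iterates escape at sublinear speed, and we make no claim about their direction.
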